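# Barrier-based smoothing and the order of the optimal barrier parameter of $p$-norm cones

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We use the barrier-based smoothing approximations of Chua and Li to bound self-concordance parameters from below, and we reverse their construction to obtain barriers that attain the bounds. Up to absolute constant factors, the optimal barrier parameter of the $p$-norm cone in $n$ variables is $1+n|1-2/p|^3$, for all $n\ge1$ and $1\le p\le\infty$. The same holds for the Schatten $p$-norm cone of real symmetric matrices of order $n$. More generally, for every convex $\varphi:\mathbb R\to\mathbb R$, the epigraphs of $\sum_{i=1}^n\varphi(x_i)$ and $\operatorname{tr}\varphi(X)$ have optimal parameter of order $1+n\,\omega(\varphi)^3$, where $\omega(\varphi)\in[0,1]$ measures how far $\varphi$ is from quadratic. We also allow approximation of the feasible set. For fixed finite $p\ne2$, the least parameter of a convex body within a factor $D$ of the unit $p$-norm ball is $1+nD^{-2p/|p-2|}$, up to factors depending only on $p$. The lower bounds assume no symmetry of the barrier.

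*2020 Mathematics Subject Classification.* 90C25, 90C51, 90C33, 52A41.

*Key words and phrases.* self-concordant barrier, smoothing approximation, $p$-norm cone, trace function, Lindeberg's method.

## 1. INTRODUCTION

We consider the *optimal barrier parameter problem*.

> Given a closed convex set $C$ with nonempty interior in a Euclidean space $\mathbb E$, determine the infimum $\vartheta^*(C)$ of all $\vartheta$ for which $C$ has a $\vartheta$-self-concordant barrier.

This number governs the $O(\sqrt\vartheta\log(1/\varepsilon))$ iteration bound of interior-point methods [17]. It also governs the accuracy of smoothing methods for complementarity problems. Chua and Li [4] showed that a $\vartheta$-logarithmically homogeneous barrier $f$ for a cone yields the smoothing approximation $(I+\mu^2\nabla f)^{-1}$ of the Euclidean projector, with uniform error $\sqrt\vartheta\,\mu$. See [10] for general convex sets, and [6] for a polynomial smoothing Newton method over symmetric cones.

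The optimal parameter never exceeds the dimension [13]. It is known for homogeneous cones [9], and its order is known for many sets with corners or corner-like recession cones; see, e.g., [17, Proposition 2.3.6] and [7]. These arguments say little about smooth, strictly convex sets. The basic example is the *$p$-norm cone*
$$K_p^n=\{(t,x)\in\mathbb R\times\mathbb R^n:\|x\|_p\le t\},$$
whose optimal parameter is $2$ when $p=2$. Its determination for other $p$ is recorded as an open problem in [12].

Lower bounds for this cone that do not grow with $n$ are given in [11] and [23], and the related three-dimensional power cone is treated in [22]. The closest earlier work is that of Bubeck, Cohen, Lee and Li [3, Section 4]. For fixed $p\neq2$, they proved a nearly linear lower bound for barriers of the unit ball that satisfy a symmetry assumption. Without that assumption, they reported a bound of order $n^{1/3}$, up to logarithms.

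Throughout, $A\lesssim B$ means $A\le cB$ for an absolute constant $c$, and $A\asymp B$ means $A\lesssim B\lesssim A$. We prove in Theorem 6.1 that
$$\vartheta^*(K_p^n)\asymp1+n\left|1-\frac2p\right|^3\qquad(n\ge1,\ 1\le p\le\infty).\tag{1}$$
Thus the parameter is linear in $n$ for every fixed $p\ne2$, and it stays bounded exactly when $|p-2|=O(n^{-1/3})$. The same formula holds for Schatten norms of symmetric matrices.

Formula (1) comes from a result on arbitrary convex functions $\varphi:\mathbb R\to\mathbb R$. Let $\omega(\varphi)$ be the supremum, over all intervals, of the ratio between the errors of best quadratic and best affine approximation of $\varphi$. Theorem 5.1 states that
$$\vartheta^*\Big(\operatorname{epi}\sum_{i=1}^n\varphi(x_i)\Big)\asymp\vartheta^*\big(\operatorname{epi}\operatorname{tr}\varphi(X)\big)\asymp1+n\,\omega(\varphi)^3,\tag{2}$$
where $X$ ranges over the real symmetric matrices of order $n$. The barriers for such epigraphs of trace functions in [5], [7] and [8] rely on operator monotonicity or operator convexity. Here ordinary convexity suffices.

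For fixed $p\neq2$, the linear lower bound cannot be avoided by approximating the feasible set. It holds for every convex body within a fixed factor of the unit $p$-norm ball, and Corollary 6.1 determines the trade-off between this factor and the parameter.

The lower bounds rest on one observation. An extrapolation of two barrier-based smoothings approximates the squared distance to $C$ within $O(\vartheta\mu^2)$, and has third derivative $O(1/\mu)$. Lindeberg's replacement method [14] then shows that, if $\vartheta$ is small, the mean squared distance from a random vector to $C$ depends on little more than the first two moments of its coordinates. Any failure of this universality bounds $\vartheta$ from below. Obstructions to dimension-free smooth approximation go back to Wells [21] and to Nemirovskii and Semenov [16]. Lindeberg's method was applied to convex cones, for other purposes, in [18].

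For the upper bounds, we smooth $\varphi$ only as much as self-concordance demands, and convert the smoothing into a barrier by a partial Legendre transformation. This transformation is familiar from the theory of self-concordant convex-concave functions [15].

The sections are arranged as follows. Section 2 collects known facts on barriers. Section 3 derives the universality inequality, and Section 4 applies it to separable functions. Section 5 constructs barriers from smoothings and proves (2). Section 6 treats $p$-norm cones and approximations of norm balls.

## 2. SELF-CONCORDANT BARRIERS

We write $|\cdot|$ for the Euclidean norm, and $\mathbb S^n$ for the space of real symmetric matrices of order $n$. A *convex body* is a compact convex set with nonempty interior.

**Definition 2.1.** Let $C\subsetneq\mathbb E$ be closed and convex with nonempty interior. A *$\vartheta$-self-concordant barrier* for $C$ is a convex $C^3$ function $f:\mathbf{int}(C)\to\mathbb R$ that tends to $\infty$ at the boundary of $C$ and satisfies, for all $x\in\mathbf{int}(C)$ and $h\in\mathbb E$,
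$$|D^3f(x)[h,h,h]|\le2\,(D^2f(x)[h,h])^{3/2},\qquad(Df(x)[h])^2\le\vartheta\,D^2f(x)[h,h].$$

**Theorem 2.1** (see [17, Sections 2.3, 2.5, 5.1 and 5.4] and [13]).

(i) *A $\vartheta$-self-concordant barrier $f$ for $C$ has $\vartheta\ge1$, and $\langle\nabla f(x),x'-x\rangle\le\vartheta$ for all $x\in\mathbf{int}(C)$ and $x'\in C$.*

(ii) *Composing $f$ with an affine map whose range meets $\mathbf{int}(C)$ gives a $\vartheta$-self-concordant barrier for the preimage of $C$. If finitely many sets have a common interior point, the sum of their barriers is a barrier for their intersection, and the parameters add.*

(iii) *If $C$ is a convex body, then $\vartheta^*(AC)\le\vartheta^*(C)$ for every surjective linear map $A$. The cone generated by $\{1\}\times C$ has a logarithmically homogeneous self-concordant barrier with parameter $\lesssim\vartheta^*(C)$.*

(iv) *If $C$ contains no line, then its universal barrier is $C^\infty$, has positive definite Hessians, and is $(\dim\mathbb E)$-self-concordant.*

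(v) *Second-order cones have barriers with parameter $2$, and the positive semidefinite cone in $\mathbb S^n$ has one with parameter $n$. Also, $\vartheta^*([-1,1]^n)\ge n$.*

Convergence of sets is understood in the sense of Painlevé and Kuratowski. For nonempty closed sets, it is equivalent to pointwise convergence of the distance functions [20, Corollary 4.7].

## 3. SMOOTHING APPROXIMATION OF THE SQUARED DISTANCE

Let $f$ be a $\vartheta$-self-concordant barrier for $C$. Put $d_C(z)=\frac12\operatorname{dist}(z,C)^2$, and for $t>0$ define
$$V_t(z)=\min_{x\in\mathbf{int}(C)}\left\{\tfrac12|x-z|^2+tf(x)\right\}.$$
The unique minimizer is $x_t(z)=(I+t\nabla f)^{-1}(z)$. It is a $C^2$ function of $(z,t)$ by the Implicit Function Theorem, and
$$\nabla V_t(z)=z-x_t(z),\qquad\partial_tV_t(z)=f(x_t(z)).$$
When $C$ is a cone and $f$ is logarithmically homogeneous, $x_{\mu^2}$ is the smoothing approximation of [4].

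The difference $V_t-d_C$ need not be bounded. The next proposition removes its unbounded part by extrapolation.

**Proposition 3.1.** *For each $\mu>0$, the $C^3$ function $W_\mu=2V_{\mu^2}-V_{2\mu^2}$ satisfies*
$$0\le W_\mu(z)-d_C(z)\le2\vartheta\mu^2,\qquad|D^3W_\mu(z)[h,h,h]|\le\frac{|h|^3}{\mu}\qquad(z,h\in\mathbb E).\tag{3}$$

*Proof.* Write $x=x_t(z)$, $H=\nabla^2f(x)$ and $J=(I+tH)^{-1}$. Then $\nabla^2V_t(z)=I-J$, and differentiating again gives
$$D^3V_t(z)[h,h,h]=t\,D^3f(x)[Jh,Jh,Jh].$$
The eigenvalues of $tJHJ$ have the form $s/(1+s)^2$ with $s\geq0$, so they are at most $1/4$. Self-concordance therefore bounds the last expression in absolute value by $|h|^3/(4\sqrt t)$. This proves the bound on $D^3W_\mu$.

Next, $\partial_t^2V_t(z)=-m$, where $m=\langle\nabla f(x),u\rangle$ and $u=J\nabla f(x)$. Since $m=|u|^2+t\langle u,Hu\rangle$ and $m^2\le\vartheta\langle u,Hu\rangle$, we have $0\le m\le\vartheta/t$.

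Moreover, $V_t(z)\to d_C(z)$ as $t\downarrow0$. The upper limit follows by testing interior points of $C$, and the lower limit by replacing $f$ with an affine minorant. With primes denoting derivatives in $t$, we obtain
$$2V_t-V_{2t}-d_C=\int_0^t(V_s'-V_{s+t}')\,ds.$$
The integrand lies between $0$ and $\vartheta\log(1+t/s)$, and the latter integrates to $(2\log2)\vartheta t$. Take $t=\mu^2$. $\square$

**Definition 3.1.** Two random vectors $Z,Z'$ in $\mathbb R^N$ form a *matched pair* if each takes finitely many values and has independent coordinates, and if $\mathbf EZ_i=\mathbf EZ_i'$ and $\mathbf EZ_i^2=\mathbf E(Z_i')^2$ for all $i$. We then write
$$m_3(Z,Z')=\sum_{i=1}^N\left(\mathbf E|Z_i|^3+\mathbf E|Z_i'|^3\right).$$

**Theorem 3.1** (Universality inequality). *For every closed convex set $C\subsetneq\mathbb R^N$ with nonempty interior, every matched pair $Z,Z'$, and every $\mu>0$,*
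$$|\mathbf E\,d_C(Z)-\mathbf E\,d_C(Z')|\le2\vartheta^*(C)\mu^2+\frac{m_3(Z,Z')}{6\mu}.\tag{4}$$

*Proof.* We may assume that $Z$ and $Z'$ are independent. Replace the coordinates of $Z$ by those of $Z'$ one at a time. At the $i$th replacement, expand $W_\mu$ to second order in the $i$th coordinate about $0$. The coefficients are independent of $Z_i$ and $Z_i'$, so the two Taylor polynomials have the same expectation. By (3), the remainders contribute at most $(\mathbf E|Z_i|^3+\mathbf E|Z_i'|^3)/(6\mu)$. Hence
$$|\mathbf EW_\mu(Z)-\mathbf EW_\mu(Z')|\le\frac{m_3(Z,Z')}{6\mu}.$$
Now use the first part of (3), and take the infimum over all barriers. $\square$

To pass to sections and limits of sets, we record the best lower bound that (4) provides.

**Definition 3.2.** For a nonempty closed convex set $C\subseteq\mathbb E$ with $\dim\mathbb E=N$, let
$$L(C)=\sup\left\{\mathbf E\,d_{AC}(Z)-\mathbf E\,d_{AC}(Z')-\tfrac16m_3(Z,Z')\right\},$$
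where the supremum is over all affine bijections $A:\mathbb E\to\mathbb R^N$ and all matched pairs.

**Proposition 3.2.** *Let $C\subsetneq\mathbb E$ be closed and convex with nonempty interior.*

(a) $L(C)\le2\vartheta^*(C)$.

(b) *If a nonempty set $C'$ is a limit of images of $C$ under affine bijections, then $L(C')\le L(C)$.*

(c) *If $C'$ is the section of $C$ by an affine subspace that meets $\mathbf{int}(C)$, regarded as a subset of that subspace, then $L(C')\le L(C)$.*

*Proof.* Part (a) is (4) with $\mu=1$, applied to $AC$.

For (b), note that $L$ is invariant under affine bijections. It is also a supremum of functionals that are continuous under set convergence, so it is lower semicontinuous.

For (c), choose coordinates $(x,u)\in\mathbb E_1\times\mathbb E_2$ in which the subspace is $u=0$. As $\lambda\downarrow0$, the sets $\{(x,u):(x,\lambda u)\in C\}$ converge to $C'\times\mathbb E_2$. Indeed, $C$ is closed, and the points $x$ with $(x,0)\in\mathbf{int}(C)$ are dense in $C'$. Hence $L(C'\times\mathbb E_2)\le L(C)$. Appending zero coordinates to a matched pair shows that $L(C')\le L(C'\times\mathbb E_2)$. $\square$

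## 4. LOWER BOUND FOR SEPARABLE FUNCTIONS

For a continuous function $\psi$ and a compact interval $I$, let $E_k(\psi,I)$ be the uniform distance on $I$ from $\psi$ to the polynomials of degree at most $k$. A polynomial $P$ of degree at most two satisfies
$$E_1(P,I)=|P''|\,|I|^2/16,\tag{5}$$
where $|I|$ is the length of $I$.

**Definition 4.1.** The *distortion* of a convex function $\varphi:\mathbb R\to\mathbb R$ is
$$\omega(\varphi)=\sup\left\{\frac{E_2(\varphi,I)}{E_1(\varphi,I)}:E_1(\varphi,I)>0\right\}\in[0,1],$$
with $\omega(\varphi)=0$ if $\varphi$ is affine.

Thus $\omega(\varphi)=0$ exactly when $\varphi$ is a polynomial of degree at most two. We study the two epigraphs
$$\Sigma_n(\varphi)=\Big\{(x,y)\in\mathbb R^n\times\mathbb R:\sum_{i=1}^n\varphi(x_i)\le y\Big\},\qquad T_n(\varphi)=\{(X,y)\in\mathbb S^n\times\mathbb R:\operatorname{tr}\varphi(X)\le y\}.$$
The first is the section of the second by the diagonal matrices.

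The distance function sees $\varphi$ only through its Moreau envelope. We therefore show first that the envelope retains the distortion.

**Lemma 4.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and not affine on $I=[-1,1]$, with $-1\in\partial\varphi(-1)$ and $1\in\partial\varphi(1)$. Let $e(z)=\min_x\{\varphi(x)+\frac12(x-z)^2\}$. Then*
$$\eta:=E_2(e,[-3,3])\ge\frac1{200}\,\frac{E_2(\varphi,I)}{E_1(\varphi,I)}.$$

*Proof.* The ratio on the right is at most $1$, so we may assume that $\eta\le1/200$. Let $q(x)=\varphi(x)+x^2/2$. Its conjugate is $q^*(z)=z^2/2-e(z)$. The derivative of $q^*$ is $1$-Lipschitz, and $(q^*)'(\pm2)=\pm1$. Choose a polynomial $P$ of degree at most two with $|q^*-P|\le\eta$ on $[-3,3]$.

A central difference quotient with step $1/10$ gives $P'$ exactly, and gives $(q^*)'$ within $1/20$. Hence
$$|P'(\pm2)\mp1|\le10\eta+1/20\le1/10.$$
It follows that $0.45\le P''\le0.55$, that $P'(3)>1$, and that $P'(-3)<-1$.

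For $x\in I$, the maxima in
$$q(x)=\max_z\{xz-q^*(z)\}\qquad\text{and}\qquad P^*(x)=\max_z\{xz-P(z)\}$$
are therefore both attained in $[-3,3]$. Thus $|q-P^*|\le\eta$ on $I$. So $\varphi$ is within $\eta$ on $I$ of the quadratic $P^*(x)-x^2/2$, whose second derivative is $1/P''-1\ge0.8$. This gives $E_2(\varphi,I)\le\eta$ and, by (5), $E_1(\varphi,I)\ge0.2-\eta\ge1/6$. $\square$

**Proposition 4.1.** *Every convex $\varphi:\mathbb R\to\mathbb R$ satisfies $L(\Sigma_n(\varphi))\gtrsim n\,\omega(\varphi)^3$.*

*Proof.* Since $L\ge0$, we may assume that $\omega(\varphi)>0$. Choose an interval $I$ with $E_2(\varphi,I)/E_1(\varphi,I)\ge\omega(\varphi)/2$. We may change the variable affinely, add an affine function to $\varphi$, and multiply $\varphi$ by a positive number. These operations preserve the ratio, and they transform $\Sigma_n(\varphi)$ by an affine bijection. Hence we may assume the hypotheses of Lemma 4.1, so that $\eta\ge\omega(\varphi)/400$.

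By Chebyshev's alternation theorem, the error of the best quadratic approximation of $e$ takes the values $\pm\eta$ alternately at four points of $[-3,3]$. The third divided difference at these points annihilates quadratics, and its coefficients alternate in sign. Normalizing its positive and negative parts, we obtain finitely supported probability measures $\pi,\pi'$ on $[-3,3]$ with equal first and second moments and
$$\int e\,d\pi-\int e\,d\pi'=2\eta.$$

For $\tau,\lambda>0$, let $C_\lambda$ be the image of $\Sigma_n(\varphi)$ under $(x,y)\mapsto(\tau x,\lambda\tau^2y+1/\lambda)$. For $z\in\mathbb R^n$,
$$d_{C_\lambda}(\tau z,0)-\frac1{2\lambda^2}=\tau^2\min_{(x,y)\in\Sigma_n(\varphi)}\left\{\tfrac12|x-z|^2+y+\tfrac12\lambda^2\tau^2y^2\right\}.$$
As $\lambda\downarrow0$, the right side decreases to $\tau^2\sum_ie(z_i)$.

Take $Z=(\tau\zeta,0)$ and $Z'=(\tau\zeta',0)$, where $\zeta$ and $\zeta'$ have independent coordinates with laws $\pi$ and $\pi'$. This is a matched pair with $m_3\le54n\tau^3$. Letting $\lambda\downarrow0$ gives
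$$L(\Sigma_n(\varphi))\ge n(2\eta\tau^2-9\tau^3).$$
The choice $\tau=\eta/9$ yields $L(\Sigma_n(\varphi))\ge n\eta^3/81$. $\square$

## 5. BARRIERS FROM SMOOTHING APPROXIMATIONS

We now go from smoothings to barriers. A smoothing of a convex function $\Phi$ will be a family $G(\cdot,a)$ of approximations of $a\Phi$, where $a$ plays the role of $\mu^{-2}$. Subscripts $x$ and $a$ denote partial derivatives.

**Definition 5.1.** Let $\Phi:\mathbb E\to\mathbb R$ be convex. An *$(M,\kappa)$-smoothing* of $\Phi$ is a $C^\infty$ function $G:\mathbb E\times\mathbb R_{++}\to\mathbb R$ with $D_x^2G$ positive definite, such that the following hold at every point and for every $h\in\mathbb E$, where $\|h\|^2=D_x^2G[h,h]$.

- **(G1)** $|D_x^3G[h,h,h]|\le M\|h\|^3$ and $|aD_x^2G_a[h,h]|\le M\|h\|^2$.
- **(G2)** $|D_x(G-aG_a)[h]|\le\sqrt\kappa\,\|h\|$ and $|a^2D_xG_{aa}[h]|\le\sqrt\kappa\,\|h\|$.
- **(G3)** Each of $|a(G_a-\Phi)|$, $|a^2G_{aa}|$ and $|a^3G_{aaa}|$ is at most $\kappa$.

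Unlike a barrier parameter, $\kappa$ can be much smaller than $1$. This is why we add smoothings, rather than barriers, over the coordinates.

**Lemma 5.1.** *Let $\Gamma:\mathbb E\times\mathbb R_{++}\to\mathbb R$ be $C^\infty$ with $v:=-a^2\Gamma_{aa}>0$. Then*
$$f(x,\Gamma_a(x,a))=\Gamma(x,a)-a\Gamma_a(x,a)$$
*defines a $C^\infty$ function on an open subset of $\mathbb E\times\mathbb R$. Every direction at $(x,\Gamma_a(x,a))$ can be written as $u=(h,\,D_x\Gamma_a[h]+a\beta\Gamma_{aa})$ with $(h,\beta)\in\mathbb E\times\mathbb R$, and*
$$\begin{aligned}Df[u]&=D_x(\Gamma-a\Gamma_a)[h]+v\beta,\\D^2f[u,u]&=D_x^2\Gamma[h,h]+v\beta^2,\\D^3f[u,u,u]&=D_x^3\Gamma[h,h,h]+3\beta aD_x^2\Gamma_a[h,h]+3\beta^2a^2D_x\Gamma_{aa}[h]+\beta^3a^3\Gamma_{aaa}.\end{aligned}\tag{6}$$

*Proof.* The map $(x,a)\mapsto(x,\Gamma_a)$ is a diffeomorphism onto an open set. Write $u=(h,k)$ and $y=\Gamma_a(x,a)$, and let $\Psi(s,b)=\Gamma(x+sh,b)-b(y+sk)$. Then $f(x+sh,y+sk)=\Psi(s,b(s))$, where $\Psi_b(s,b(s))=0$, $b(0)=a$ and $b'(0)=a\beta$.

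Differentiating the stationarity equation gives $\Psi_{sb}+\Psi_{bb}b'=0$. Consequently, all terms containing $b''$ or $b'''$ vanish from the first three derivatives of $\Psi(s,b(s))$. These derivatives thus equal the directional derivatives of $\Psi$ along $(1,b')$. Substituting the value of $k$ gives (6). $\square$

**Proposition 5.1.** *If $\Phi$ has an $(M,\kappa)$-smoothing $G$, then*
$$(x,y)\mapsto(2M+4)^2\max_{a>0}\left\{G(x,a)+2(\kappa+1)\log a-ay\right\}$$
*is a self-concordant barrier for $\operatorname{epi}\Phi$ with parameter $16(M+2)^2(\kappa+1)$.*

*Proof.* Let $\Gamma=G+2(\kappa+1)\log a$. By (G3), both $a(\Gamma_a-\Phi)$ and $v=-a^2\Gamma_{aa}$ lie in $[\kappa+2,3\kappa+2]$, and $|a^3\Gamma_{aaa}|\le5v$. In particular, $\Gamma_a(x,\cdot)$ decreases from $\infty$ to $\Phi(x)$. The maximum in the statement is therefore the function $f$ of Lemma 5.1, with domain $\{(x,y):y>\Phi(x)\}$.

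Put $N^2=D^2f[u,u]=\|h\|^2+v\beta^2$. Then $f$ is convex, $\|h\|\le N$, and $|\beta|\le N/\sqrt v\le N$. From (6), (G1) and (G2), we get
$$|D^3f[u,u,u]|\le M\|h\|^3+3M\|h\|^2|\beta|+3\sqrt\kappa\,\|h\|\beta^2+5v|\beta|^3\le(4M+8)N^3$$
and
$$|Df[u]|\le\sqrt\kappa\,\|h\|+v|\beta|\le\sqrt{\kappa+v}\,N\le2\sqrt{\kappa+1}\,N.$$
Multiplication of $f$ by $(2M+4)^2$ gives the two inequalities of Definition 2.1.

Finally, $\Gamma(x,a)-a\Phi(x)\ge G(x,1)-\Phi(x)+2\log a$ for $a\ge1$. When $0<y-\Phi(x)\le1$, testing $a=1/(y-\Phi(x))$ shows that
$$f(x,y)\ge G(x,1)-\Phi(x)-2\log(y-\Phi(x))-1.$$
Hence $f$ tends to $\infty$ at the boundary. $\square$

The next proposition is the source of the cubic upper bound. Its proof averages $\varphi$ at a variable scale, in the manner of the Beurling–Ahlfors extension [1]. The scale is chosen so that the quadratic part of $a\varphi$ has size $\omega^2$. The non-quadratic part then has size $O(\omega^3)$, which is what self-concordance permits.

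**Proposition 5.2.** *There is an absolute constant $M$ such that every convex $\varphi:\mathbb R\to\mathbb R$ with $\omega=\omega(\varphi)>0$ has an $(M,M\omega^3)$-smoothing.*

*Proof.* We distinguish two cases, separated by a small absolute constant $\omega_0\in(0,1/5)$. All constants in $O(\cdot)$ are absolute.

*Case 1: $\omega\le\omega_0$.* Let $I$ be an interval with $E_1(\varphi,I)>0$, and let $P$ be the best quadratic approximation of $\varphi$ on $I$. Then
$$\max_I|\varphi-P|\le\omega E_1(\varphi,I),\qquad E_1(P,I)\ge(1-\omega)E_1(\varphi,I).\tag{7}$$

We claim that $\varphi$ is not affine on any nondegenerate interval. Otherwise, a maximal such interval has a finite endpoint. Center $I$ at that endpoint, so that $\varphi$ is affine on one half $I'$ of $I$ but not on $I$. By (5) and (7),
$$\tfrac14(1-\omega)E_1(\varphi,I)\le E_1(P,I')\le\omega E_1(\varphi,I),$$
contradicting $\omega<1/5$.

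Thus (7) applies to $I=[x_0-2t_0,x_0+2t_0]$ for all $x_0\in\mathbb R$ and $t_0>0$. The second difference of $P$ at the endpoints and midpoint of $I$ has absolute value $4E_1(P,I)$. It differs from the nonnegative second difference of $\varphi$ by at most $4\omega E_1(\varphi,I)<4E_1(P,I)$. Hence $P''>0$, and (5) and (7) give
$$|\varphi-P|\le2\omega P''t_0^2\quad\text{on }I.\tag{8}$$

Fix a $C^\infty$ function $k$ supported in $[-1,1]$, with $\int k=1$ and $\int sk(s)\,ds=\int s^2k(s)\,ds=0$. Define the $C^\infty$ function
$$U(x,t)=\int\varphi(x+ts)k(s)\,ds\qquad(x\in\mathbb R,\ t>0).$$
This averaging reproduces quadratics. So, for $(\xi,\tau)$ near $(0,1)$,
$$U(x_0+t_0\xi,t_0\tau)=P(x_0+t_0\xi)+\omega P''t_0^2\,r(\xi,\tau),\tag{9}$$
where
$$r(\xi,\tau)=\int\frac{(\varphi-P)(x_0+t_0s)}{\omega P''t_0^2}\;\frac1\tau\,k\Big(\frac{s-\xi}\tau\Big)\,ds.$$
By (8), all derivatives of $r$ of orders $0$ to $5$ are $O(1)$ at $(0,1)$.

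In particular, $U_{xx}=P''(1+\omega r_{\xi\xi})$. Since $(x_0,t_0)$ is arbitrary, a sufficiently small $\omega_0$ ensures that
$$U_{xx}>0,\qquad t\,\partial_t\log(t^2U_{xx})=2+O(\omega)\ge1$$
everywhere. The equation
$$a\,t^2U_{xx}(x,t)=\omega^2\tag{10}$$
therefore has a unique solution $t=t(x,a)>0$, and this solution is $C^\infty$. We define
$$g(x,a)=a\,U(x,t(x,a)).$$

To verify (G1)–(G3) at a point $(x_0,a_0)$, take $t_0=t(x_0,a_0)$, and write $x=x_0+t_0\xi$, $a=a_0\alpha$ and $t(x,a)=t_0\tau(\xi,\alpha)$. Equation (10) becomes
$$\log\alpha+2\log\tau+\log(1+\omega r_{\xi\xi}(\xi,\tau))=\log(1+\omega r_{\xi\xi}(0,1)).$$
Implicit differentiation shows that the derivatives of $\tau$ up to order three are $O(1)$ at $(\xi,\alpha)=(0,1)$. By (10), the number $b=a_0P''t_0^2$ equals $\omega^2(1+O(\omega))$. By (9),
$$g=a_0\alpha P(x_0+t_0\xi)+\omega b\,R(\xi,\alpha),\qquad R(\xi,\alpha)=\alpha\,r(\xi,\tau(\xi,\alpha)),$$
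and the derivatives of $R$ of orders $0$ to $3$ are $O(1)$ at $(0,1)$.

The first term of $g$ is linear in $\alpha$ and quadratic in $\xi$. Hence, at $(0,1)$,
$$g_{\xi\xi}=\omega^2(1+O(\omega)),\qquad g_{\xi\xi\alpha}=\omega^2(1+O(\omega)),$$
while each of
$$g_{\xi\xi\xi},\quad g_\xi-g_{\xi\alpha},\quad g_{\xi\alpha\alpha},\quad g_{\alpha\alpha},\quad g_{\alpha\alpha\alpha},\quad g_\alpha-a_0\varphi(x_0)$$
is $O(\omega^3)$. The last of these estimates also uses (8). For small $\omega_0$, we have $g_{\xi\xi}\ge\omega^2/2$. Thus (G1) holds with an absolute constant, (G2) holds with $\kappa=O(\omega^4)$, and (G3) holds with $\kappa=O(\omega^3)$.

*Case 2: $\omega>\omega_0$.* It suffices to find a smoothing in which both constants are absolute. Since $\varphi$ is not affine, its epigraph contains no line. Let $f$ be the universal barrier of this epigraph, which has parameter $2$, and put
$$g(x,a)=\min_{y>\varphi(x)}\{ay+f(x,y)\}.$$
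Theorem 2.1(i) gives $-f_y(x,y)\,(y-\varphi(x))\le2$. The minimum is therefore attained at a unique $y$, where $f_y=-a$. The function $g$ is $C^\infty$, with
$$g_a=y,\qquad0<a(g_a-\varphi)\le2,\qquad g_{aa}=-1/f_{yy}<0.$$

Thus $f$ and $\Gamma=g$ are related as in Lemma 5.1. By (6) and Definition 2.1,
$$g_{xx}>0,\qquad(g_x-ag_{xa})^2\le2g_{xx},\qquad v=-a^2g_{aa}\le2.$$
Moreover, the cubic form in $(h,\beta)$ in (6) is bounded in absolute value by $2(g_{xx}h^2+v\beta^2)^{3/2}$. Polarization bounds its coefficients:
$$|g_{xxx}|\lesssim g_{xx}^{3/2},\quad|ag_{xxa}|\lesssim g_{xx}v^{1/2},\quad|a^2g_{xaa}|\lesssim g_{xx}^{1/2}v,\quad|a^3g_{aaa}|\lesssim v^{3/2}.$$
These estimates give (G1)–(G3) with absolute constants. $\square$

We next lift a scalar smoothing to matrices. The first inequality of (G1) for the lifted function is, up to constants, a theorem of Peña and Sendov [19]. We deduce it from the following lemma, whose short proof is in Appendix A. Square brackets denote divided differences.

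**Lemma 5.2.** *If $\psi\in C^2(\mathbb R)$ satisfies $\psi'>0$ and $|\psi''|\le M(\psi')^{3/2}$ with $M>0$, then for all $\alpha,\beta,\gamma\in\mathbb R$,*
$$2\,|\psi[\alpha,\beta,\gamma]|\le27M\sqrt{\psi[\alpha,\beta]\,\psi[\beta,\gamma]\,\psi[\alpha,\gamma]}.$$

**Proposition 5.3.** *If $g$ is an $(M,\kappa)$-smoothing of $\varphi$ with $M>0$, then $G(X,a)=\operatorname{tr}g(X,a)$ is a $(27M,n\kappa)$-smoothing of $\operatorname{tr}\varphi$ on $\mathbb S^n$.*

*Proof.* The function $G$ is $C^\infty$, as one sees by writing $g$ locally as a Fourier integral. By orthogonal invariance, we may assume that $X=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$. For a smooth scalar function $q$, the Daleckii–Krein formulas [2, Section V.3] give the first three derivatives of $\operatorname{tr}q$ at $X$ in the direction $H$ as
$$\sum_iq'(\lambda_i)H_{ii},\qquad\sum_{i,j}q'[\lambda_i,\lambda_j]H_{ij}^2,\qquad2\sum_{i,j,k}q'[\lambda_i,\lambda_j,\lambda_k]H_{ij}H_{jk}H_{ki}.$$
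With $\psi=g_x(\cdot,a)$, it follows that $D_X^2G$ is positive definite and
$$\|H\|^2=\sum_{i,j}\psi[\lambda_i,\lambda_j]H_{ij}^2\ge\sum_ig_{xx}(\lambda_i,a)H_{ii}^2.$$

Now (G2) follows from the Cauchy–Schwarz inequality, and (G3) follows by summing over the eigenvalues. A first divided difference is an average of the derivative, so $|ag_{xxa}|\le Mg_{xx}$ gives the second inequality of (G1).

For the first, let $Y$ be the symmetric matrix with entries $Y_{ij}=\psi[\lambda_i,\lambda_j]^{1/2}|H_{ij}|$. By Lemma 5.2,
$$|D_X^3G[H,H,H]|\le27M\operatorname{tr}Y^3\le27M(\operatorname{tr}Y^2)^{3/2}=27M\|H\|^3.\qquad\square$$

**Theorem 5.1.** *For every convex $\varphi:\mathbb R\to\mathbb R$ and every $n\ge1$,*
$$\vartheta^*(\Sigma_n(\varphi))\asymp\vartheta^*(T_n(\varphi))\asymp1+n\,\omega(\varphi)^3.$$

*Proof.* Theorem 2.1(i) and (ii), together with Propositions 3.2(a) and 4.1, give
$$1+n\,\omega(\varphi)^3\lesssim\vartheta^*(\Sigma_n(\varphi))\le\vartheta^*(T_n(\varphi)).$$
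If $\omega(\varphi)>0$, then Propositions 5.2, 5.3 and 5.1 give $\vartheta^*(T_n(\varphi))\lesssim1+n\,\omega(\varphi)^3$. If $\omega(\varphi)=0$, then $\operatorname{tr}\varphi$ is a convex polynomial of degree at most two, and $-\log(y-\operatorname{tr}\varphi(X))$ is a $1$-self-concordant barrier. $\square$

**Example 5.1.** Let $\varphi(x)=x^2/2+\delta\sin x$ with $0<\delta\le1/2$. On every interval $I$, we have $E_1(\varphi,I)\gtrsim|I|^2$ and $E_2(\varphi,I)\lesssim\delta|I|^2$. The interval $[0,2\pi]$ then shows that $\omega(\varphi)\asymp\delta$. Hence the optimal parameter of $\Sigma_n(\varphi)$ has order $1+n\delta^3$, although $\sum_i\varphi(x_i)$ is analytic and its Hessian lies between $(1-\delta)I$ and $(1+\delta)I$.

## 6. $p$-NORM CONES

**6.1. The optimal parameter.** Let $B_p^n$ be the unit ball of $\|\cdot\|_p$ in $\mathbb R^n$. Alongside $K_p^n$, we consider the Schatten cone
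$$\widehat K_p^n=\{(t,X)\in\mathbb R\times\mathbb S^n:\|\lambda(X)\|_p\le t\},$$
where $\lambda(X)$ is the vector of eigenvalues of $X$.

**Lemma 6.1.** *For $1\le p<\infty$, the function $\varphi_p(x)=|x|^p$ satisfies $\omega(\varphi_p)\asymp|1-2/p|$.*

*Proof.* On $I=[-1,1]$, we have $E_1(\varphi_p,I)=1/2$, and the best quadratic approximation is even. Evaluation at $0$, $2^{-1/2}$ and $1$ with weights $1,-2,1$ annihilates even quadratics. Hence $E_2(\varphi_p,I)\ge|1-2^{1-p/2}|/4$, and
$$\omega(\varphi_p)\ge\tfrac12|1-2^{1-p/2}|\gtrsim|1-2/p|.$$

For the upper bound, we may assume that $|p-2|\le1/2$, because $\omega\le1$. By homogeneity and reflection, it suffices to consider $I=[\alpha,1]$ with $-1\le\alpha<1$. On $[1/2,1]$, we have $\varphi_p''\gtrsim1$ and $|\varphi_p'''|\lesssim|p-2|$.

If $\alpha\ge1/2$, these bounds give $E_1(\varphi_p,I)\gtrsim|I|^2$ and $E_2(\varphi_p,I)\lesssim|p-2|\,|I|^3$. If $\alpha<1/2$, then $E_1(\varphi_p,I)\ge E_1(\varphi_p,[1/2,1])\gtrsim1$, while
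$$E_2(\varphi_p,I)\le\max_{0\le x\le1}|x^p-x^2|\le|p-2|\sup_{0<x\le1}x^{3/2}|\log x|\le|p-2|.\qquad\square$$

**Theorem 6.1.** *For all $n\ge1$ and $1\le p\le\infty$,*
$$\vartheta^*(K_p^n)\asymp\vartheta^*(\widehat K_p^n)\asymp1+n\left|1-\frac2p\right|^3.$$
*The upper bounds are achieved by logarithmically homogeneous barriers.*

*Proof.* Since $K_p^n$ is the diagonal section of $\widehat K_p^n$, it suffices to prove the lower bound for $K_p^n$ and the upper bound for $\widehat K_p^n$.

Suppose first that $p<\infty$. The Schatten unit ball is the section of $T_n(\varphi_p)$ at $y=1$. The upper bound thus follows from Theorem 5.1, Lemma 6.1 and Theorem 2.1(ii) and (iii).

For the lower bound, we may assume that $n\ge2$. For $\lambda>0$, the set
$$\left\{(x,y)\in\mathbb R^{n-1}\times\mathbb R:\sum_{i=1}^{n-1}|x_i|^p\le\frac{1-|1-\lambda y/p|^p}{\lambda}\right\}$$
is the preimage of $B_p^n$ under the affine bijection $(x,y)\mapsto(\lambda^{1/p}x,1-\lambda y/p)$. As $\lambda\downarrow0$, the right side of the inequality tends to $y$ locally uniformly, so these sets converge to $\Sigma_{n-1}(\varphi_p)$. By Propositions 3.2 and 4.1,
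$$2\vartheta^*(K_p^n)\ge L(K_p^n)\ge L(B_p^n)\ge L(\Sigma_{n-1}(\varphi_p))\gtrsim(n-1)|1-2/p|^3.\tag{11}$$
Together with $\vartheta^*\ge1$, this is the required bound.

For $p=\infty$, the cone $K_\infty^n$ has the cube as a section, so its parameter is at least $n$. The barrier $-\log\det(tI-X)-\log\det(tI+X)$ for $\widehat K_\infty^n$ has parameter $2n$. $\square$

*Remark 6.1.* For a $\vartheta$-logarithmically homogeneous barrier, the smoothing of [4] has uniform error at most $\sqrt\vartheta\,\mu$; see Remark 4.1 and the proof of Corollary 4.1 there. Equality holds at $z=0$, because $x+\mu^2\nabla f(x)=0$ implies $|x|^2=\vartheta\mu^2$. Hence the least uniform error obtainable for $K_p^n$ from logarithmically homogeneous self-concordant barriers has order $\mu\sqrt{1+n|1-2/p|^3}$.

*Remark 6.2.* The proof of (4) uses only the estimates (3). Let $C$ be $\Sigma_n(\varphi)$, or $K_p^n$ with $p<\infty$. Suppose that, for every inner product, some $C^3$ function satisfies (3) with $\mu=1$ and a fixed number $s$ in place of $\vartheta$. Then $L(C)\le2s$. Proposition 4.1, (11) and the upper bounds above give $\vartheta^*(C)\lesssim1+s$. Thus, for these sets and in the worst case over inner products, no other method of smoothing $d_C$ improves the order of $1+\vartheta$ in (3).

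**6.2. Approximation of norm balls.** A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For such a norm, let $\ell(k)$ be the norm of a vector with $k$ entries equal to $1$ and all others equal to $0$, and put $r(k)=\ell(k)/\sqrt k$. For the Euclidean norm, $r$ is constant. We show that a nearby body with a small barrier parameter forces $r$ to be nearly constant for large $k$.

**Theorem 6.2.** *Let $B$ be the unit ball of a symmetric norm on $\mathbb R^n$. Let $C$ be any convex body with $B\subseteq C\subseteq DB$, where $D\ge1$. Then $r(m)<4D\,r(k)$ for all integers $k,m$ with $10^5\vartheta^*(C)\le k,m\le n$.*

*Proof.* Suppose that $r(m)\ge4Dr(k)$. Write $\vartheta=\vartheta^*(C)$ and $C'=r(k)C$. For $j\in\{k,m\}$, let $Z^{(j)}$ have independent coordinates that take each of the values $\pm j^{-1/2}$ with probability $j/(2n)$, and the value $0$ otherwise. Then $Z^{(k)},Z^{(m)}$ form a matched pair with $m_3=k^{-1/2}+m^{-1/2}$. The number $S_j$ of nonzero coordinates of $Z^{(j)}$ has mean $j$ and variance at most $j$.

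Any vector obtained from $Z^{(k)}$ by keeping at most $k$ nonzero coordinates lies in $r(k)B\subseteq C'$. Hence
$$\mathbf E\,d_{C'}(Z^{(k)})\le\frac{\mathbf E|S_k-k|}{2k}\le\frac1{2\sqrt k}.$$

By Chebyshev's inequality, $S_m\ge m/2$ with probability at least $1/2$. On this event, $\ell(m)\le2\ell(S_m)$. Given $x\in C'$, let $\bar x$ be the average of $|x_i|$ over the support of $Z^{(m)}$. Symmetry and convexity of the norm give $\bar x\,\ell(S_m)\le\|x\|\le Dr(k)$, so that $\bar x\le1/(2\sqrt m)$. Therefore
$$|Z^{(m)}-x|^2\ge S_m(m^{-1/2}-\bar x)^2\ge1/8,$$
and so $\mathbf E\,d_{C'}(Z^{(m)})\ge1/32$.

Apply (4) to $C'$ with $\mu=1/(16\sqrt\vartheta)$. Since $k,m\ge10^5\vartheta\ge10^5$, we obtain
$$\frac1{32}\le\frac1{128}+\left(\frac12+\frac{16}3\right)10^{-5/2}<0.027,$$
a contradiction. $\square$

**Corollary 6.1.** *Let $1\le p\le\infty$ with $p\ne2$, let $\gamma=|1/2-1/p|$, and let $D\ge1$. The infimum $\vartheta_D$ of $\vartheta^*(C)$ over all convex bodies with $B_p^n\subseteq C\subseteq DB_p^n$ satisfies*
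$$1+n(4D)^{-1/\gamma}\lesssim\vartheta_D\lesssim1+nD^{-1/\gamma}.$$

*Proof.* Here $r(k)=k^{1/p-1/2}$. Let $k=\lceil10^5\vartheta^*(C)\rceil$. Either $k>n$, or Theorem 6.2, applied to $k$ and $n$ in the appropriate order, gives $(n/k)^\gamma<4D$. In both cases $k\ge n(4D)^{-1/\gamma}$, which proves the lower bound.

For the upper bound, divide the coordinates into $j=\lceil n/b\rceil$ blocks $x^{(1)},\dots,x^{(j)}$ of size at most $b=\lfloor D^{1/\gamma}\rfloor$. On each block, the Euclidean norm and the $p$-norm agree within a factor $b^\gamma\le D$. Hence a dilate of the unit ball of the norm
$$x\mapsto\big\|(|x^{(1)}|,\dots,|x^{(j)}|)\big\|_p$$
lies between $B_p^n$ and $DB_p^n$. This unit ball is a projection of the convex body
$$\{(x,t)\in\mathbb R^n\times\mathbb R^j:|x^{(i)}|\le t_i\text{ for all }i,\ \|t\|_p\le1\}.$$
By Theorem 2.1, its optimal parameter is at most $2j+j\lesssim1+nD^{-1/\gamma}$. $\square$

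*Remark 6.3.* A convex body that is the projection of a compact set defined by a strictly feasible linear matrix inequality of order $N$ has optimal parameter at most $N$. So, for fixed $p\ne2$ and fixed $D$, every such approximation of $B_p^n$ within a factor $D$ has $N=\Omega(n)$.

## 7. CONCLUSION

A self-concordant barrier yields a smooth approximation of the squared distance to its domain, and hence a universality inequality. This inequality bounds the barrier parameter from below without using corners or any symmetry of the barrier. In the other direction, a smoothing of a convex function that satisfies (G1)–(G3) yields a barrier for its epigraph.

The two arguments agree, up to absolute constants, for $p$-norm cones, for their Schatten analogues on symmetric matrices, and for the epigraphs of separable sums and trace functions generated by one finite convex function.

We have not optimized the constants, and the new barriers are defined implicitly. The exact value of $\vartheta^*(K_p^n)$, and the limiting behavior of $\vartheta^*(K_p^n)/n$ beyond its order, are not determined here. The lower bounds concern barrier parameters, and do not bound the iteration counts of methods that use other structure, such as the homotopy of [3].

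## APPENDIX A. PROOF OF LEMMA 5.2

Replacing $\psi$ by $M^2\psi/4$, we may assume that $M=2$. Then $\rho=(\psi')^{-1/2}$ is $1$-Lipschitz. By symmetry and continuity, we may also assume that $\alpha<\beta<\gamma$. Put
$$d=\gamma-\alpha,\quad r=\rho(\beta),\quad A=\psi[\alpha,\beta],\quad B=\psi[\beta,\gamma],\quad Q=\psi[\alpha,\gamma].$$
We must show that $\psi[\alpha,\beta,\gamma]=(B-A)/d$ has absolute value at most $27\sqrt{ABQ}$.

If $d\le r/2$, then $r/2\le\rho\le3r/2$ on $[\alpha,\gamma]$. Hence $A,B,Q\ge4/(9r^2)$, and
$$|\psi[\alpha,\beta,\gamma]|\le\tfrac12\max_{[\alpha,\gamma]}|\psi''|\le8/r^3\le27\sqrt{ABQ}.$$

Now suppose that $d>r/2$. Averaging the inequality $\psi'(s)\ge(r+|s-\beta|)^{-2}$ gives
$$A,B\ge\frac1{r(r+d)}\ge\frac1{3rd}.$$
The same bound holds for $Q$, which is a convex combination of $A$ and $B$. By reflection, we may assume that $B\ge A$.

If $\gamma-\beta\le r/2$, then $B\le4/r^2\le36d^2AQ$. Otherwise $Q\ge B(\gamma-\beta)/d\ge Br/(2d)$, and so $B\le6d^2AQ$. In either case,
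$$\frac{|B-A|}d\le\frac Bd\le6\sqrt{ABQ}.\qquad\square$$
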